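\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Psafe}{\Pi_{\mathrm{safe}}}
\DeclareMathOperator*{\argmax}{arg\,max}

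\title{Step-Wise Constraints in Arbitrary State Spaces:\\
Effective Resistance Is the Price of Safety Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic constrained Markov decision processes with step-wise
constraints when the state space is too large to enumerate and no safe policy is
known. An action can be unsafe merely because it may lead to a dead end, so the
learner receives no safety labels. We show that learning to act safely
nevertheless reduces to supervised online learning, at a price given by an
\emph{effective resistance} $\rho$ of the dead ends. If a class $\cF$ contains
the indicator of the safe actions and a class $\cF_c$ contains the mean cost,
then \emph{Safe Flow Exploration} has $\cO(\rho\log(2|\cF||\cF_c|))$ unsafe
episodes in expectation. This bound does not involve the number of states, the
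horizon $H$, or the number of episodes $K$. It needs no transition model and no
rank, completeness, or coverage condition. Given also a class $\Theta$ that
models only the safe subgraph, an optimistic variant has regret and violation
$\widetilde\cO(H\sqrt{AW(\rho+H)K\log(2|\Theta||\cF_c|)})$, where $A$ is the
number of actions and $W$ is the coverability of the safe policies alone. For
every shape of dead end, we prove lower bounds that match the first bound up to a
logarithm and the second up to logarithms and factors of $A$ and $H$. Finally,
a class containing a safe policy cannot replace $\cF$: the violation can then be
exponential in $\rho$.
\end{abstract}

\section{Introduction}

In a constrained Markov decision process (CMDP) with step-wise constraints, the
mean cost of every decision must stay below a threshold
\citep{xiong2023,shi2023}. This requirement is recursive. An action of low cost
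is still unsafe if it can lead to a dead end, where every continuation risks a
violation. The remaining actions form the \emph{safe subgraph}, and a learner
that knows no safe policy must discover it from its own failures.

\citet{zuo2026} quantified this task in tabular CMDPs. They attach to each unsafe
action a witness tree, whose cost $\kappa$ counts the executions needed to rule
the action out. Their algorithm has $\widetilde\cO(\mathcal C)$ unsafe episodes,
where $\mathcal C$ is the sum of $\kappa$ over all unsafe actions at safely
reachable states. The argument relies on returning to the same states. Each unsafe
action is refuted separately, by repeated visits to the leaves of its tree. When
states do not repeat, the bound is vacuous.

The usual remedy is a function class, and the natural object to model is the set
of safe actions, often called a shield or a safety critic. However, this set comes
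without labels. A violation does not reveal which earlier action was at fault, and
an episode without violations does not show that its actions were safe.
Realizability alone permits exponential lower bounds in reinforcement learning
(RL) \citep{krishnamurthy2016}, so positive results typically add low rank,
completeness, or coverability. These conditions are global. They must also hold in
the unsafe region, where a good model is least likely to exist. We therefore ask:
\begin{quote}
\emph{(i) Can safe behavior be learned efficiently in an arbitrary state space
from a class that contains the safe set, and which property of the dead ends
sets the price?\\
(ii) Is a model of the safe subgraph alone enough for $\sqrt K$ regret and
violation?}
\end{quote}

We answer both questions by treating a dead end as an electrical network and the
predicted safety scores as a flow. If an unsafe action has a high score, that flow
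must later either vanish or cross a violating action. The learner can detect both
events. Sampling actions in proportion to their scores detects them at a rate no
smaller than the effective conductance of the network. This holds in a single
rollout, whatever the shape of the dead end.

Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{Effective resistance} Section~\ref{sec:resistance} defines a
reward-independent resistance at each state. It never exceeds $\kappa$, and it
does not grow when states are split into many observations.

\item \textbf{Reduction to supervised learning} Section~\ref{sec:algorithm}
presents Safe Flow Exploration (SFE). With finite classes it has a bounded expected
number of unsafe episodes, and the sum over states in $\mathcal C$ is replaced by a
maximum times the log-size of the classes (Theorem~\ref{thm:safety}). It can also
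be run with $\cO(HA)$ calls per episode to online classification and regression
oracles.

\item \textbf{Regret from partial models} Theorem~\ref{thm:regret} gives
$\sqrt K$ regret and violation. Rewards and transitions are modeled only on the
safe subgraph, and coverability is required only of safe policies.

\item \textbf{Lower bounds} Theorem~\ref{thm:lower} shows that resistance is the
correct price for every shape of dead end. Theorem~\ref{thm:policy} shows that a
class of policies can be exponentially less useful than a class of safe sets.
\end{itemize}

\subsection{Related Work}

\paragraph{Step-wise constraints}
\citet{castellano2023}, \citet{xiong2023}, and \citet{zuo2026} learn the safe
subgraph in tabular models, with bounds that grow with the number of states. With
linear models, \citet{shi2023} assume known transition supports and a known safe
seed, while \citet{wei2024} assume that there are no dead ends.
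\citet{bennett2023} allow a general class of safe sets and need a cover only of
the safe policies, but their learner has a known safe policy and an oracle that
labels actions as safe or unsafe. Recent results for low-rank CMDPs
\citep{liu2026} and general critic classes \citep{tran2026} concern expected
cumulative costs and impose their structure on the whole CMDP. To our knowledge,
no earlier bound covers unknown dead ends and general classes without safety labels
or global structure.

\paragraph{Limited lookahead}
\citet{thomas2021} assume that irrecoverable states fail within a few steps and
plan with a model. \citet{laidlaw2024} reduce RL to regression at a cost that is
exponential in a lookahead depth. For deterministic dead ends, resistance instead
counts leaves, and so can be linear in the depth. The construction in
Theorem~\ref{thm:policy} is inspired by the error amplification under policy
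realizability studied by \citet{krishnamurthy2025}.

\paragraph{Origins of the techniques}
Our recursion is a series--parallel version of the witness recursion of
\citet{zuo2026}. The Cauchy--Schwarz step in Lemma~\ref{lem:flow} is the usual
energy argument for electrical networks \citep{doyle1984}, and resistances of
AND--OR formulas also occur in quantum query complexity \citep{jeffery2017}.
Proportional sampling and a flow-conservation loss are used for generative modeling
by \citet{bengio2021}. Rewarding optimistic hypotheses is known from learning with
one-sided feedback \citep{helmbold2000,chase2024} and from posterior sampling
\citep{zhang2022}. Our use of online oracles follows \citet{foster2020}. The regret
proof uses the coverability potential of \citet{xie2023}, the penalized objective
of \citet{liu2023}, and pairwise tests similar to those of \citet{baraud2017}.

\section{Problem Formulation}

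\paragraph{Episodic CMDP}
The state space $\cS$ is finite, but none of our bounds depends on its size. The
action set $\cA$ has size $A\ge2$. There are $K$ episodes of $H$ steps, all
starting from $s_1$. After playing $a$ in state $s$ at step $h$, the learner
observes a reward in $[0,1]$ and a next state with joint law
$Q_h(\cdot\mid s,a)$, and a cost in $[0,1]$ with mean $c_h(s,a)$. These laws do not
depend on the past. The marginal law of the next state is $P_h(\cdot\mid s,a)$. To
avoid densities, we let rewards take finitely many values. The threshold
$\tau\in[0,1]$ is known, and $\Delta_h(s,a):=[c_h(s,a)-\tau]_+$. Learners may
randomize and may use the whole history, also within an episode.

\paragraph{Safe subgraph}
Every state is \emph{viable} at step $H+1$. For $h\le H$, an action $a$ is
\emph{safe} at $(s,h)$ if $\Delta_h(s,a)=0$ and all its possible successors are
viable at step $h+1$. A state is viable if it has a safe action. Let
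$f^\star_h(s,a)\in\{0,1\}$ indicate safety. Let $\Psafe$ be the set of
deterministic Markov policies that almost surely take only safe actions, and let
$V^\star$ be their largest expected return. Write $\mu_h^\pi(s):=\Prob^\pi(s_h=s)$.
A vertex $(s,h)$ is \emph{safely reachable} if $\mu_h^\pi(s)>0$ for some
$\pi\in\Psafe$.

\paragraph{Performance metrics}
Let $V^k$ be the learner's expected return in episode $k$, given the earlier
episodes. Define
\[
\cR(K):=\sum_{k=1}^K(V^\star-V^k),\qquad
\cR_+(K):=\sum_{k=1}^K[V^\star-V^k]_+,\qquad
\Viol(K):=\sum_{k=1}^K\sum_{h=1}^H\Delta_h(s_h^k,a_h^k).
\]
Let $U(K)$ count the \emph{unsafe episodes}, those containing an unsafe action.
Then $\Viol(K)\le H\,U(K)$.

\begin{assumption}[Feasibility]\label{ass:feas}
The initial state is viable.
\end{assumption}

\section{Effective Resistance and Safety Identification}\label{sec:resistance}

To refute a state, one must refute all of its actions, so actions combine in
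series. Evidence from any successor counts against an action, so successors combine
in parallel. Accordingly, set $\gamma_{H+1}\equiv0$ and define the
\emph{conductances}
\begin{equation}\label{eq:gamma}
\gamma_h(s,a):=\Delta_h(s,a)^2+\sum_{s'}P_h(s'\mid s,a)\,\gamma_{h+1}(s'),
\qquad
\gamma_h(s):=\Bigl(\sum_{a\in\cA}\frac1{\gamma_h(s,a)}\Bigr)^{-1},
\end{equation}
with $1/0=\infty$ and $1/\infty=0$. The \emph{resistance} of a vertex is
\[
\rho_h(s):=\sum_{a:\,f^\star_h(s,a)=0}\frac1{\gamma_h(s,a)}.
\]
For comparison, \citet{zuo2026} define, for unsafe $a$,
$\kappa_h(s,a):=\Delta_h(s,a)^{-2}$ if $\Delta_h(s,a)>0$, and otherwise
$\kappa_h(s,a):=\min_{s'}\kappa_{h+1}(s')/P_h(s'\mid s,a)$, where $s'$ ranges over
the non-viable successors. Here $\kappa_h(s)$ is the sum of $\kappa_h(s,a)$ over
unsafe $a$, and $\mathcal C$ is the sum of $\kappa_h(s)$ over safely reachable
vertices.

\begin{lemma}[Basic properties]\label{lem:basic}
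An action is safe if and only if $\gamma_h(s,a)=0$, and a state is viable if and
only if $\gamma_h(s)=0$. Moreover, $\gamma_h(s)\le1$,
$\gamma_h(s)\le\gamma_h(s,a)\le2$, and $\rho_h(s)\le\kappa_h(s)$.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}. Two examples follow directly
from~\eqref{eq:gamma}. In both, every positive cost gap equals $\Delta$.
\begin{itemize}[leftmargin=*]
\item Suppose that transitions are deterministic, and that $n$ action sequences
start with an unsafe action and end at their first violation. This action has
$1/\gamma\le n/\Delta^2$. For a corridor of length $d$ whose side exits and far end
all violate the constraint, $n\le Ad$, although $d$-step lookahead has $A^d$
branches.
\item Suppose that a zero-cost action leads uniformly to $n$ states at which all
actions violate the constraint. Then $1/\gamma\le A/\Delta^2$, whereas
$\kappa=nA/\Delta^2$.
\end{itemize}

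\paragraph{Instance-dependent quantities}
Let $\rho^\star$ be the larger of $1$ and the maximum of $\rho_h(s)$ over safely
reachable vertices. A large instance may contain rare states of huge resistance, so
we also use the tail probabilities
\[
\xi(\rho):=\max_{\pi\in\Psafe}\Prob^\pi\bigl(\exists h:\rho_h(s_h)>\rho\bigr),
\qquad
\bar\xi(\rho):=\max_{\pi}\Prob^\pi\bigl(\exists h:\rho_h(s_h)>\rho\bigr).
\]
The second maximum is over all policies. Note that $\xi(\rho^\star)=0$. Finally,
the \emph{safe coverability} is
\[
W:=\sum_{h=1}^H\sum_{s\in\cS}\max_{\pi\in\Psafe}\mu_h^\pi(s)\ \ge H .
\]
This is the state coverability of \citet{xie2023}, restricted to safe policies and
summed over steps. It is at most the number of safely reachable vertices. If the
transitions out of safe pairs have rank $d$ at each step, a barycentric spanner of
the occupancies gives $W\le dH$.

\section{Safe Flow Exploration}\label{sec:algorithm}

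\paragraph{Scores and the flow rule}
At step $h$, after $s_h$ is observed, a \emph{predictor} uses the history to output
a score $m_h(a)\in[0,1]$ for each action. We omit the episode index and write
\[
m_h:=m_h(a_h),\qquad M_h:=\sum_am_h(a),\qquad
\Delta_h:=\Delta_h(s_h,a_h),\qquad f_h^\star:=f_h^\star(s_h,a_h).
\]
The \emph{flow rule} plays an action of largest score if that score is at least
$1/2$, with a fixed rule for ties. Otherwise it \emph{samples} $a$ with probability
$m_h(a)/M_h$, or uniformly if $M_h=0$. With $m_0:=1$, $\Delta_0:=0$, and
$M_{H+1}:=1$, define the flow loss
\[
\ell_h:=m_h\Delta_h^2+[m_h-M_{h+1}]_+,\qquad h=0,\dots,H.
\]
It charges flow that crosses a violating action and flow that has no continuation.
It is convex in the scores, and it vanishes for the scores $f^\star$. The next lemma
shows that a high score on an unsafe action produces flow loss, however the later
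scores are chosen. Let $\cH_h$ denote the history just before the outcome of step
$h$ is drawn, including all decisions made by the learner at that step.

\begin{lemma}[Flow inequality]\label{lem:flow}
For any predictor, if the flow rule is used at all steps after step $h$, then
\[
\E\Bigl[\sum_{t=h}^H\ell_t\Bigm|\cH_h\Bigr]\ge\min\{m_h,\tfrac12\}\,\gamma_h(s_h,a_h).
\]
\end{lemma}

\paragraph{Learning the scores}
Flow loss alone lets the scores of safe actions decay along a trajectory. To counter
this, the learner may \emph{mark} one step $T$ per episode, before seeing its
outcome. The predictor is then rewarded for a high score at that step. Set $T=H+1$
if there is no mark. For $\eta\in(0,1/2]$, the excess loss of an episode is
\begin{equation}\label{eq:G}
G:=\sum_{h=0}^H\ell_h+\eta\bigl(\tfrac34f_T^\star-m_T\bigr)\Ind\{T\le H\}.
\end{equation}
A predictor has \emph{budget} $\beta\ge1$ if $\E\sum_{k\le K'}G^k\le\beta$ for every
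learner and every stopping time $K'\le K$ of the episode sequence. Although $G$ is
not observed, standard supervised methods control it.

\begin{proposition}[Predictors]\label{prop:pred}
Under Assumption~\ref{ass:feas}, the following hold for every $\eta\in(0,1/2]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Given finite classes $\cF\ni f^\star$ and $\cF_c\ni c$, with values in
$\{0,1\}$ and $[0,1]$, there is a predictor with
$\beta=1+5\log|\cF|+14\log|\cF_c|$.
\item Suppose that for each $(h,a)$ an online classifier maps states $s^k$ to scores
$m^k\in[0,1]$, then receives $y^k\in[-1,1]$, and always satisfies
$\sum_{k\le n}y^k(m^k-f_h^\star(s^k,a))\le\mathrm{Reg}_{\mathrm{cl}}$ for
$n\le K$. Suppose that an online regressor with outputs in $[0,1]$ has square-loss
regret at most $\mathrm{Reg}_{\mathrm{sq}}$ against $c$ on all sequences of length at
most $KH$. Then there is a predictor with
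$\beta=1+3HA\,\mathrm{Reg}_{\mathrm{cl}}+4\,\mathrm{Reg}_{\mathrm{sq}}$ that uses
$\cO(HA)$ oracle calls and operations per episode.
\end{enumerate}
\end{proposition}

For a class of Littlestone dimension $d$, exponential weights over the experts of
\citet{bendavid2009} give $\mathrm{Reg}_{\mathrm{cl}}=\cO(\sqrt{dK\log(2K)})$.
Lemma~\ref{lem:flow} and Proposition~\ref{prop:pred} are proved in
Appendix~\ref{app:prelim}. Algorithm~\ref{alg:sfe} combines them.

\begin{algorithm}[h]
\caption{Safe Flow Exploration (SFE)}\label{alg:sfe}
\begin{algorithmic}[1]
\Require $\rho\ge1$ and a predictor for $\eta=1/(2\rho)$
\For{$k=1,\dots,K$ and $h=1,\dots,H$}
\State Obtain the scores $m_h(\cdot)$ and choose $a_h$ by the flow rule
\State Mark step $h$ if it is the first step of the episode at which the rule samples
\State Play $a_h$ and pass the observations to the predictor
\EndFor
\end{algorithmic}
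\end{algorithm}

\paragraph{Optimistic planning with partial models}
Write $z=(h,s,a)$. A \emph{partial model} $\theta$ consists of an indicator
$f^\theta(z)\in\{0,1\}$ of \emph{endorsed} triples and, for each endorsed $z$, a law
$Q^\theta(\cdot\mid z)$ of the reward and next state. We require that $s_1$ has an
endorsed action, and that for $h<H$ so does every next state that is possible under
$Q^\theta(\cdot\mid z)$. Dynamic programming over endorsed actions gives values
$V_h^\theta$ and a greedy policy $\pi^\theta$. We set $V_h^\theta(s)=0$ if $h=H+1$ or
$s$ has no endorsed action, and write $V^\theta:=V_1^\theta(s_1)$.

\begin{assumption}[Realizability on the safe subgraph]\label{ass:model}
The learner is given a finite class $\Theta$ of partial models. Some
$\theta^\star\in\Theta$ has $f^{\theta^\star}=f^\star$ and
$Q^{\theta^\star}(\cdot\mid z)=Q(\cdot\mid z)$ for all safe $z$.
\end{assumption}

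The learner does not know which of its observations come from the safe subgraph. We
therefore compare two models only on triples that both endorse. Let $t$ range over
all steps before episode $k$, with triple $z_t$ and observed reward and next state
$o_t$. Define
\begin{align*}
\psi_t(\theta',\theta)&:=\log\frac{Q^{\theta'}(o_t\mid z_t)+Q^\theta(o_t\mid z_t)}{2Q^\theta(o_t\mid z_t)},\\
\Lambda_k(\theta)&:=\sum_{t\text{ marked}}f^\theta(z_t)
+\max_{\theta'\in\Theta}\ \sum_{t:\,f^\theta(z_t)=f^{\theta'}(z_t)=1}\psi_t(\theta',\theta).
\end{align*}
We set $\psi_t=0$ if both probabilities vanish, so $\psi_t\in[-\log2,\infty]$. Taking
$\theta'=\theta$ shows that $\Lambda_k\ge0$. Algorithm~\ref{alg:osfe} follows an
optimistic model and tests its actions with the flow rule. Low-scoring actions are
always tested and count against the models that endorse them. High-scoring actions
are tested rarely.

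\begin{algorithm}[h]
\caption{Optimistic Safe Flow Exploration (O-SFE)}\label{alg:osfe}
\begin{algorithmic}[1]
\Require $\Theta$, $\rho\ge1$, $\alpha>0$, $\varepsilon\in(0,1]$, and a predictor for $\eta=1/(2\rho)$ that sees every step
\For{$k=1,\dots,K$}
\State Choose $\theta_k\in\argmax_{\theta\in\Theta}\{V^\theta-\alpha\Lambda_k(\theta)\}$ and set $\mathrm{flow}\gets\mathrm{false}$
\For{$h=1,\dots,H$}
\State If $\theta_k$ endorses no action at $(s_h,h)$, set $\mathrm{flow}\gets\mathrm{true}$
\If{flow} choose $a_h$ by the flow rule, without marking
\Else\ choose $a_h=\pi_h^{\theta_k}(s_h)$ \Comment{a \emph{nominal} step}
\State If $m_h(a_h)<1/2$, \emph{mark} the step; otherwise \emph{audit} it with probability $\varepsilon$
\State If the step is marked or audited, set $\mathrm{flow}\gets\mathrm{true}$
\EndIf
\State Play $a_h$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Learning Guarantees}

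\subsection{Constraint Violation and Regret}

\begin{theorem}[Unsafe episodes]\label{thm:safety}
Under Assumption~\ref{ass:feas}, SFE with any $\rho\ge1$ and a predictor of budget
$\beta$ satisfies
\[
\E[U(K)]\le11\rho\beta+4K\xi(\rho).
\]
In particular, with finite classes $\cF\ni f^\star$ and $\cF_c\ni c$ and with
$\rho=\rho^\star$, for every $K$,
\[
\E[U(K)]=\cO\bigl(\rho^\star\log(2|\cF||\cF_c|)\bigr),\qquad
\E[\Viol(K)]=\cO\bigl(H\rho^\star\log(2|\cF||\cF_c|)\bigr).
\]
\end{theorem}

By Lemma~\ref{lem:basic}, the relevant resistance is at most the largest single term
in the sum $\mathcal C$. The first bound also applies when $\rho^\star$ is too large
to be useful. For example, if $\xi(\rho)\le\rho^{-b}$ for all $\rho$, then tuning
$\rho$ gives $\cO(\beta+\beta^{b/(1+b)}K^{1/(1+b)})$ unsafe episodes. With
Proposition~\ref{prop:pred}(b), the theorem is an efficient reduction with
$\cO(\rho^\star(1+HA\,\mathrm{Reg}_{\mathrm{cl}}+\mathrm{Reg}_{\mathrm{sq}}))$ unsafe
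episodes. The resistance need not be known.

\begin{corollary}[Unknown resistance]\label{cor:doubling}
Under Assumption~\ref{ass:feas}, SFE with the predictors of
Proposition~\ref{prop:pred} and a restart rule that uses only $\beta$ satisfies
$\E[U(K)]=\cO(\rho^\star\beta\log(2\rho^\star))$.
\end{corollary}

Both results are proved in Appendix~\ref{app:safety}. We next turn to rewards.

\begin{theorem}[Regret bound]\label{thm:regret}
Suppose Assumptions~\ref{ass:feas} and~\ref{ass:model} hold. Let $\rho\ge1$, let the
predictor have budget $\beta$, and let
\[
D\ge AW,\qquad B\ge\rho\beta+K\bar\xi(\rho)+H\log|\Theta|,\qquad L_K:=1+\log K.
\]
Then O-SFE with $\alpha=4H\sqrt{DL_K/(BK)}$ and
$\varepsilon=\min\{1,\sqrt{B/(HK)}\}$ satisfies
\[
\E[U(K)]=\cO\bigl(\sqrt{DBKL_K}\bigr),\qquad
\E[\cR_+(K)]+\E[\Viol(K)]=\cO\bigl(H\sqrt{DBKL_K}\bigr).
\]
\end{theorem}

If all resistances are at most $\rho$, we may apply Proposition~\ref{prop:pred}(a)
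with $\cF=\{f^\theta:\theta\in\Theta\}$. Regret and violation are then
$\cO(H\sqrt{AW(\rho+H)KL_K\log(2|\Theta||\cF_c|)})$. The unsafe region may be
arbitrarily large, and its transitions and rewards need not belong to any class. The
proof is in Appendix~\ref{app:regret}.

\begin{remark}
Our bounds hold in expectation. Unlike SFE, O-SFE searches over $\Theta$, is tuned
with upper bounds $D$ and $B$, and depends on resistances beyond the safely
reachable vertices. In small tabular problems the variance-dependent bound of
\citet{zuo2026} can be smaller than Theorem~\ref{thm:regret}.
\end{remark}

\subsection{Lower Bounds}

A \emph{trap} is a CMDP with $\tau=1/2$ whose initial state is non-viable and has the
largest resistance among the non-viable vertices. Any dead end with this threshold
gives a trap when started from such a vertex. Its graph, transition probabilities,
and cost gaps are arbitrary. We embed a given trap in a large state space and hide a
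safe passage through it.

\begin{theorem}[Lower bound for every trap]\label{thm:lower}
Let $\cT$ be a trap with $A$ actions and horizon $H_0$, let $\rho:=A\rho_1(s_1)$ be
computed in $\cT$, and let $n\ge1$ be an integer. The following families of CMDPs can
be built from copies of $\cT$. The members of each family satisfy
Assumption~\ref{ass:feas}, share known rewards and transitions, and have all
resistances at most $\rho$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a family with $H=H_0+3$ and log-cardinality $\cO(n\log(H\rho))$ such
that every learner has, on some member,
$\E[U(K)]\ge\frac14\min\{K,n\rho/256\}$.
\item Let $w=A^u$ for an integer $u\ge0$, and let $K\ge n\max\{w\rho,2^{20}\}$. There
is a family with $H=H_0+u+3$, $W\le2(w+H)$, and log-cardinality $\cO(n\log(wHK))$
such that every learner has, on some member,
$\E[\cR(K)+2U(K)]\ge\sqrt{nw\rho K}/256$.
\end{enumerate}
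\end{theorem}

The learner knows the family, so it has classes $\cF$, $\cF_c$, and $\Theta$ of at
most the stated size. Thus part (a) matches the bound on $U(K)$ in
Theorem~\ref{thm:safety} up to a factor $\log(H\rho)$. Part (b) shows that the product
of resistance, coverability, log-size, and $K$ in Theorem~\ref{thm:regret} is needed
to control $\cR(K)$ and $U(K)$ together. If $\cT$ is deterministic with costs in
$\{0,1\}$, each unsafe episode has violation at least $1/2$, and both bounds transfer
to $\Viol(K)$.

One might hope that a class of safe policies is enough for Theorem~\ref{thm:safety}.
It is not, even if one of the policies is safe from every viable state.

\begin{theorem}[Policy classes do not suffice]\label{thm:policy}
For every integer $L\ge2$, there are a class $\Pi$ of $2^L$ policies and a family of
feasible CMDPs with $A=2$, $H=L^2+3$, known costs, and $\rho^\star\le32L$, with the
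following properties. In each member, some policy in $\Pi$ takes a safe action at
every viable state. For every $K\le2^L/(4L)$, every learner has
$\E[\Viol(K)]\ge K/4$ on some member.
\end{theorem}

Both lower bounds are proved in Appendix~\ref{app:lower}.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Preliminaries}\label{app:prelim}

A sequence of safe actions from $s_1$ can always be continued safely. In a finite
MDP, deterministic Markov policies maximize expected returns and hitting
probabilities. Hence, in any episode and for any learner:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $(s,h)$ is reached by safe actions with probability at most
$\max_{\pi\in\Psafe}\mu_h^\pi(s)$;
\item a vertex of resistance above $\rho$ is reached with probability at most
$\bar\xi(\rho)$, and is reached by safe actions with probability at most $\xi(\rho)$;
\item the expected reward collected before the first unsafe action is at most
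$V^\star$.
\end{itemize}
Given $\rho$, call a vertex \emph{easy} if $\rho_h(s)\le\rho$ and \emph{hard}
otherwise. At an easy vertex, every unsafe action has $\gamma_h(s,a)\ge1/\rho=2\eta$.

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
Use backward induction. By~\eqref{eq:gamma}, $\gamma_h(s,a)=0$ exactly when
$\Delta_h(s,a)=0$ and all successors are viable. Also, $\gamma_h(s)=0$ exactly when
some $\gamma_h(s,a)$ vanishes. If $\gamma_{h+1}(\cdot)\le1$, then
$\gamma_h(s,a)\le2$, and so $\gamma_h(s)\le2/A\le1$. The inequality
$\gamma_h(s)\le\gamma_h(s,a)$ is immediate.

For the last claim, it suffices to show $\gamma_h(s,a)\ge1/\kappa_h(s,a)$ for unsafe
$a$. This is clear if $\Delta_h(s,a)>0$. Otherwise, let $s'$ attain the minimum
defining $\kappa_h(s,a)$. Since $s'$ is non-viable,
$\gamma_{h+1}(s')=1/\rho_{h+1}(s')\ge1/\kappa_{h+1}(s')$. Therefore
$\gamma_h(s,a)\ge P_h(s'\mid s,a)/\kappa_{h+1}(s')=1/\kappa_h(s,a)$.
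\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}

\begin{proof}
For $h=H$, we have $\ell_H=m_H\gamma_H(s_H,a_H)$. Let $h<H$ and assume the claim at
step $h+1$. Condition on the history up to and including $s_{h+1}$ and its scores.
Write $\gamma:=\gamma_{h+1}(s_{h+1})$, $\gamma_a:=\gamma_{h+1}(s_{h+1},a)$,
$m(a):=m_{h+1}(a)$, and $M:=M_{h+1}$. Let $X$ be the conditional expectation of
$\sum_{t>h}\ell_t$. We claim that
\begin{equation}\label{eq:next}
X\ge\min\{M,\tfrac12\}\,\gamma.
\end{equation}
This is trivial if $\gamma=0$ or $M=0$. If the rule plays an action $a$ of score at
least $1/2$, the induction hypothesis gives $X\ge\gamma_a/2\ge\gamma/2$. If the rule
samples, all scores are below $1/2$. The induction hypothesis and Cauchy--Schwarz
then give
\[
X\ge\sum_a\frac{m(a)}M\,m(a)\gamma_a
\ge\frac1M\cdot\frac{(\sum_am(a))^2}{\sum_a1/\gamma_a}=M\gamma.
\]
This proves~\eqref{eq:next}.

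Let $\bar m:=\min\{m_h,1/2\}$. If $M\ge\bar m$, then $X\ge\bar m\gamma$. Otherwise,
since $\gamma\le1$,
\[
[m_h-M]_++X\ge(\bar m-M)+M\gamma\ge\bar m\gamma.
\]
Thus $[m_h-M]_++X\ge\bar m\gamma$ in both cases. Average over the outcome of step $h$
and add $m_h\Delta_h^2\ge\bar m\Delta_h^2$. By~\eqref{eq:gamma}, the total is at least
$\bar m\gamma_h(s_h,a_h)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pred}}

\begin{proof}
Both predictors run an online regressor on the executed triples and observed costs.
Let $\widehat c_h\in[0,1]$ be its prediction before the cost is revealed, and set
\[
x_h:=[\widehat c_h-\tau]_+^2\in[0,1],\qquad e_h:=(\widehat c_h-c_h(s_h,a_h))^2.
\]
The conditional mean of the regressor's excess square loss is $e_h$. By optional
stopping, the sum of $e_h$ over the first $K'$ episodes has expectation at most
$\mathrm{Reg}_{\mathrm{sq}}$. The square loss on $[0,1]$ is $1/2$-exp-concave, so
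exponential weights achieve $\mathrm{Reg}_{\mathrm{sq}}=2\log|\cF_c|$ for a finite
class \citep[Proposition~3.1]{cbl2006}. Since $[\,\cdot\,]_+$ is $1$-Lipschitz and
safe actions have $\Delta_h=0$,
\begin{equation}\label{eq:cost}
\Delta_h^2\le2x_h+2e_h,\qquad f_h^\star x_h\le e_h.
\end{equation}

\emph{Part (a).} Give weight $1$ to each $f\in\cF$ with $\max_af_1(s_1,a)=1$, and
weight $0$ to the others. Let $m_h(a)$ be the fraction of the current weight carried
by hypotheses with $f_h(s_h,a)=1$. Then $M_1\ge1$ and $\ell_0=0$ in every episode.

Let $\chi_h$ indicate that step $h$ is marked. After the step, multiply the weight of
each $f$ with $f_h(s_h,a_h)=1$ by
\[
\bigl(1+\tfrac\eta5\chi_h\bigr)\bigl(1-\tfrac12x_h\bigr)\max_af_{h+1}(s_{h+1},a),
\]
where the maximum is read as $1$ for $h=H$. Other weights are unchanged. Whenever
$f^\star$ is updated, its last factor equals $1$, so its weight stays positive.

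Normalize the weight before the update to one. Let $u\le m_h$ be the weight of the
updated hypotheses whose last factor is $0$, and put
\[
y:=(1-\tfrac12x_h)(m_h-u),\qquad\delta_h:=m_h-y\ge\tfrac12m_hx_h.
\]
The updated hypotheses now have weight $y':=(1+\eta\chi_h/5)y\ge y$. The total weight
is $1-m_h+y'\le1-\delta_h+\eta\chi_hm_h/5$. For $h<H$, each updated hypothesis of
positive weight accepts some action at $s_{h+1}$, so
\[
M_{h+1}\ge\frac{y'}{1-m_h+y'}\ge\frac y{1-m_h+y}\ge y=m_h-\delta_h.
\]
With~\eqref{eq:cost}, this gives $\ell_h\le2m_hx_h+2e_h+\delta_h\le5\delta_h+2e_h$.
The same bound holds for $h=H$.

The log-weight of $f^\star$ changes by at least $\frac34\cdot\frac\eta5\chi_hf_h^\star-e_h$.
Here we used~\eqref{eq:cost}, $\log(1+v)\ge3v/4$ on $[0,1/2]$, and
$\log(1-x/2)\ge-x$ on $[0,1]$. The logarithm of the total weight changes by at most
$-\delta_h+\eta\chi_hm_h/5$. The total weight starts at most at $|\cF|$ and is never
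below the weight of $f^\star$. Summing over all steps of the first $K'$ episodes gives
\[
\sum\Bigl\{\delta_h+\tfrac\eta5\chi_h\bigl(\tfrac34f_h^\star-m_h\bigr)\Bigr\}
\le\log|\cF|+\sum e_h.
\]
Hence $\sum_kG^k\le5\log|\cF|+7\sum e_h$, and taking expectations proves (a).

\emph{Part (b).} Let $m_h(a)$ be the output of classifier $(h,a)$ on $s_h$. After the
episode, consider the following known convex function of a table $v=(v_h(a))$, where
$v_0(a_0):=1$:
\[
\Phi(v):=\sum_{h=0}^{H-1}\Bigl[v_h(a_h)-\sum_av_{h+1}(a)\Bigr]_+
+2\sum_{h=1}^Hx_hv_h(a_h)-\eta\,v_T(a_T)\Ind\{T\le H\}.
\]
Take a subgradient at the table $m$ of scores. Its entries lie in $[-3,3]$. Pass one
third of entry $(h,a)$ to classifier $(h,a)$. With $v_h^\star(a):=f_h^\star(s_h,a)$,
convexity gives $\sum_k\{\Phi^k(m)-\Phi^k(v^\star)\}\le3HA\,\mathrm{Reg}_{\mathrm{cl}}$.

The hinge terms vanish at $v^\star$, because $s_1$ is viable and safe actions lead to
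viable states. By~\eqref{eq:cost},
\[
\Phi(v^\star)\le2\sum_he_h-\eta f_T^\star\Ind\{T\le H\},\qquad
G\le\Phi(m)+2\sum_he_h+\tfrac34\eta f_T^\star\Ind\{T\le H\}.
\]
Thus $G\le\Phi(m)-\Phi(v^\star)+4\sum_he_h$. Summing and taking expectations proves (b).
\end{proof}

\section{Constraint Violation}\label{app:safety}

We show that reaching a mark or an unsafe action at an easy vertex costs the predictor
$\Omega(1/\rho)$ of its budget in expectation.

\subsection{Proof of Theorem~\ref{thm:safety}}

\begin{proof}
Fix an episode. Let $\sigma$ be the first step with an unsafe action, or $H+1$ if there
is none, and let $\nu:=\min\{\sigma,T\}$. Before $T$, the action is determined by the
scores. Hence $\{\nu=h\}$ is determined by the history up to and including the scores
at step $h$. We condition on this history at step $\nu$.

If $\nu=H+1$, then $G\ge0$. If $\nu\le H$, the vertex $(s_\nu,\nu)$ is reached by safe
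actions. It is hard with probability at most $\xi(\rho)$. Since $m_T<1/2$ at a mark,
we always have $G\ge-\eta/2=-1/(4\rho)$. Suppose now that the vertex is easy.

\emph{Case 1: $\sigma<T$.} Here $m_\sigma\ge1/2$. Lemma~\ref{lem:flow} shows that $G$
has conditional mean at least $1/(2\rho)-\eta/2=1/(4\rho)$.

\emph{Case 2: $T=\nu$ and $M_T<1/4$.} We have $m_{T-1}\ge1/2$, also when $T=1$. Hence
$G\ge\ell_{T-1}-\eta m_T\ge1/4-1/8=1/8$.

\emph{Case 3: $T=\nu$ and $M_T\ge1/4$.} Let $p$ be the probability that the sampled
action is unsafe, and write $\gamma_a:=\gamma_T(s_T,a)$. If the action is safe, then
$G\ge\eta/4$. If it is an unsafe action $a$, Lemma~\ref{lem:flow} gives a conditional
mean of at least $m_T(a)(\gamma_a-\eta)\ge m_T(a)\gamma_a/2$. By Cauchy--Schwarz, the
conditional mean of $G$ is therefore at least
\[
\frac{(1-p)\eta}4+\frac1{2M_T}\sum_{a\text{ unsafe}}m_T(a)^2\gamma_a
\ge\frac{1-p}{8\rho}+\frac{(pM_T)^2}{2M_T\rho}
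\ge\frac{1-p+p^2}{8\rho}\ge\frac3{32\rho}.
\]

Each case gives at least $3/(32\rho)$. Consequently,
$\E[G]\ge\frac3{32\rho}\{\Prob(\nu\le H)-\xi(\rho)\}-\frac{\xi(\rho)}{4\rho}$, where
the expectation and probability are conditional on earlier episodes. Summing up to
any stopping time $K'\le K$ yields
\begin{equation}\label{eq:nu}
\E\sum_{k\le K'}\Ind\{\nu_k\le H\}\le\tfrac{32}3\rho\beta+\tfrac{11}3K\xi(\rho).
\end{equation}
Every unsafe episode has $\nu\le H$, which proves the first claim. The second follows
from Proposition~\ref{prop:pred}(a) and $\xi(\rho^\star)=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:doubling}}

\begin{proof}
In phase $j=0,1,\dots$, run SFE with $\rho=2^j$ and a fresh predictor. End the phase
after $n_j:=\lceil44\cdot2^j\beta\rceil\le45\cdot2^j\beta$ episodes with a mark. All
expectations below are conditional on the history at the start of the phase.

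Suppose $2^j<\rho^\star$. By~\eqref{eq:G}, the expected total flow loss of the phase is
at most $\beta+n_j/(4\cdot2^j)\le13\beta$. By Lemma~\ref{lem:flow}, the expected flow
loss of an episode is at least $\Prob(\sigma<T)/(2\rho^\star)$. An unsafe episode has a
mark or satisfies $\sigma<T$. Thus the phase has at most
$n_j+26\rho^\star\beta\le71\rho^\star\beta$ unsafe episodes in expectation. There are
$j_0:=\lceil\log_2\rho^\star\rceil$ such phases.

Suppose $j\ge j_0$. Then $\xi(2^j)=0$, and~\eqref{eq:nu} bounds the expected number of
marked or unsafe episodes by $11\cdot2^j\beta$. By Markov's inequality, the phase is
completed with probability at most $1/4$. These phases therefore contribute at most
$\sum_{i\ge0}4^{-i}\cdot11\cdot2^{j_0+i}\beta\le44\rho^\star\beta$.
\end{proof}

\section{Regret Analysis}\label{app:regret}

The marks of O-SFE act as approximate safety labels. We first bound their two kinds of
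errors. We then reduce regret to model errors along safe prefixes and sum those errors
using the safe coverability.

\subsection{Errors of the Marks}

A \emph{false alarm} is a marked step whose action is safe. A \emph{miss} is an unmarked
nominal step at which the first unsafe action of the episode is taken. Let
$N_{\mathrm{fa}}$ and $N_{\mathrm{miss}}$ be their numbers over the $K$ episodes. False
alarms count against $\theta^\star$, so it matters that their bound has no factor
$1/\varepsilon$.

\begin{lemma}\label{lem:marks}
$\E[N_{\mathrm{fa}}]\le8B$ and $\E[N_{\mathrm{miss}}]\le2B/\varepsilon$.
\end{lemma}

\begin{proof}
An episode has at most one marked or audited step, and the flow rule is used after it.
If there is no such step, then $G\ge0$. Otherwise, condition on $\cH_h$ at that step.
By~\eqref{eq:G} and Lemma~\ref{lem:flow}, the conditional mean of $G$ is at least
\[
\begin{array}{ll}
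\eta/4&\text{for a marked safe action},\\
m_h(\gamma_h(s_h,a_h)-\eta)\ge0&\text{for a marked unsafe action at an easy vertex},\\
-\eta/2&\text{for a marked unsafe action at a hard vertex},\\
\gamma_h(s_h,a_h)/2\ge\eta&\text{for an audited unsafe action at an easy vertex},\\
0&\text{for any other audited action}.
\end{array}
\]
Let $N'$ count the misses at easy vertices. Each is audited with probability
$\varepsilon$, so
\[
\beta\ge\frac\eta4\E[N_{\mathrm{fa}}]+\varepsilon\eta\,\E[N']-\frac\eta2K\bar\xi(\rho).
\]
Thus $\E[N_{\mathrm{fa}}]\le8\rho\beta+2K\bar\xi(\rho)$ and
$\varepsilon\,\E[N']\le2\rho\beta+K\bar\xi(\rho)/2$. The claim follows from
$\E[N_{\mathrm{miss}}]\le\E[N']+K\bar\xi(\rho)$.
\end{proof}

\subsection{Regret Decomposition}

Let $\Prob_k$ and $\E_k$ condition on the episodes before $k$. For $z=(h,s,a)$, let
$d^k(z)$ be the $\Prob_k$-probability that, in episode $k$, all of the following hold:
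step $h$ is nominal, all earlier actions are safe, $(s_h,a_h)=(s,a)$, and, if $z$ is
unsafe, step $h$ is marked. Then
\begin{equation}\label{eq:envelope}
d^k(z)\le\bar d(z):=\max_{\pi\in\Psafe}\mu_h^\pi(s),\qquad\sum_z\bar d(z)=AW\le D.
\end{equation}
Define the error of a partial model by
\[
e^\theta(z):=\begin{cases}
\TV\bigl(Q^\theta(\cdot\mid z),Q(\cdot\mid z)\bigr),&f^\theta(z)=1,\ f^\star(z)=1,\\
1,&f^\theta(z)=1,\ f^\star(z)=0,\\
0,&f^\theta(z)=0,
\end{cases}
\]
and set
\[
\err_k:=\langle d^k,e^{\theta_k}\rangle
+\Prob_k(\text{episode $k$ has a false alarm, a miss, or an audit}).
\]

\begin{lemma}\label{lem:decomp}
For every $k$, episode $k$ is unsafe with $\Prob_k$-probability at most $\err_k$.
Moreover,
\[
[V^\star-V^k]_+\le\alpha\Lambda_k(\theta^\star)+H\err_k,\qquad
\Lambda_k(\theta_k)\le\Lambda_k(\theta^\star)+\frac H\alpha\err_k.
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta_k$. Call a step \emph{clean} if it is nominal, safe, unmarked, and
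unaudited. This is determined before its outcome. Let $\nu$ be the first step that is
not clean, or $H+1$ if there is none. Put
$X:=\sum_{z\text{ safe}}d^k(z)e^\theta(z)$ and $Y:=\err_k-X$. Then
$\E_k\sum_{h<\nu}e^\theta(h,s_h,a_h)\le X$.

Suppose $\nu\le H$. If step $\nu$ is nominal, it is a false alarm, a miss, an audit, or
a marked unsafe step after a safe prefix. These events have total probability at most
$Y$. If step $\nu$ is not nominal, then $\nu\ge2$ and $s_\nu$ has no endorsed action.
Under $Q^\theta$, the preceding clean step leads to such a state with probability zero,
so this event has probability at most $X$. Hence $\Prob_k(\nu\le H)\le\err_k$, which
proves the first claim.

At a clean step, $V_h^\theta(s_h)$ is the $Q^\theta$-mean of
$R_h+V_{h+1}^\theta(s_{h+1})\in[0,H]$, where $R_h$ is the reward. Replacing $Q^\theta$ by
$Q$ changes this mean by at most $He^\theta(h,s_h,a_h)$. Also,
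$V_\nu^\theta(s_\nu)=0$ unless $\nu\le H$ and step $\nu$ is nominal. Telescoping gives
\[
V^\theta\le\E_k\Bigl[\sum_{h<\nu}R_h\Bigr]+HX+HY\le\min\{V^\star,V^k\}+H\err_k,
\]
because rewards are nonnegative and the steps before $\nu$ are safe. Since
$V^{\theta^\star}=V^\star$, the choice of $\theta_k$ gives
$V^\star-\alpha\Lambda_k(\theta^\star)\le V^\theta-\alpha\Lambda_k(\theta)$. Both
inequalities now follow, using $\Lambda_k\ge0$.
\end{proof}

\subsection{Estimation and Coverability Bounds}

\begin{lemma}\label{lem:est}
For every $k$,
\[
\E[\Lambda_k(\theta^\star)]\le9B,\qquad
\E\sum_{j<k}\langle d^j,(e^{\theta_k})^2\rangle\le2\,\E[\Lambda_k(\theta_k)]+4B.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, if $\E\exp(Z_\theta)\le1$ for all $\theta\in\Theta$, then
$\E\max_\theta Z_\theta\le\log|\Theta|$. We use this fact three times.

A step endorsed by both $\theta^\star$ and $\theta'$ is safe, so its outcome has law
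$Q^{\theta^\star}$. Hence $\exp\psi_t(\theta',\theta^\star)$ has conditional mean at most
one, and the second term of $\Lambda_k(\theta^\star)$ has expectation at most
$\log|\Theta|\le B$. The first term is at most $N_{\mathrm{fa}}$. Lemma~\ref{lem:marks}
gives the first claim.

At a safe step endorsed by $\theta$, write $p=Q(\cdot\mid z_t)$ and
$q=Q^\theta(\cdot\mid z_t)$. By Cauchy--Schwarz, the conditional mean of
$\exp(-\psi_t(\theta^\star,\theta))$ is
\[
\sum_o\frac{2p_oq_o}{p_o+q_o}=1-\frac12\sum_o\frac{(p_o-q_o)^2}{p_o+q_o}
\le1-\TV(p,q)^2.
\]
So the fact applies to $Z_\theta:=\sum_t\{e^\theta(z_t)^2-\psi_t(\theta^\star,\theta)\}$,
where the sum is over such steps before episode $k$.

Let $y^j(\theta)\in[0,H]$ be the sum of $e^\theta(z_t)^2$ over the steps of episode $j$
that are safe or marked. The marked unsafe steps are covered by the first term of
$\Lambda_k$. Therefore $\sum_{j<k}y^j(\theta)\le\Lambda_k(\theta)+Z_\theta$ whenever
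$\Lambda_k(\theta)<\infty$. This includes $\theta=\theta_k$, by
Lemma~\ref{lem:decomp}.

Finally, $\E_j[y^j(\theta)]\ge\langle d^j,(e^\theta)^2\rangle$, and $\exp(-x)\le1-x/2$ on
$[0,1]$. So the fact also applies to
$Z'_\theta:=H^{-1}\sum_{j<k}\{\frac12\langle d^j,(e^\theta)^2\rangle-y^j(\theta)\}$.
Combining the two bounds,
\[
\sum_{j<k}\langle d^j,(e^{\theta_k})^2\rangle
\le2\Lambda_k(\theta_k)+2\max_\theta Z_\theta+2H\max_\theta Z'_\theta .
\]
Take expectations and use $(2+2H)\log|\Theta|\le4B$.
\end{proof}

The next lemma is a form of the potential argument of \citet{xie2023}.

\begin{lemma}\label{lem:cover}
For every $\lambda>0$ and every realization,
\[
\sum_{k=1}^K\langle d^k,e^{\theta_k}\rangle
\le\lambda\sum_{k=1}^K\sum_{j<k}\langle d^j,(e^{\theta_k})^2\rangle
+\frac{DL_K}{2\lambda}+2D.
\]
\end{lemma}

\begin{proof}
Fix $z$ with $\bar d(z)>0$, omit it from the notation, and let $n_k:=\sum_{j<k}d^j$. The
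episodes with $n_k<\bar d$ contribute at most $2\bar d$. For the others,
$n_{k+1}\le2n_k$, and
\[
d^ke^{\theta_k}\le\lambda n_k(e^{\theta_k})^2+\frac{(d^k)^2}{4\lambda n_k}
\le\lambda n_k(e^{\theta_k})^2+\frac{\bar d}{2\lambda}\cdot\frac{d^k}{n_{k+1}}.
\]
Since $d^k/n_{k+1}\le\log(n_{k+1}/n_k)$ and $n_{K+1}\le K\bar d$, the last fractions sum
to at most $\log K$. Sum over $z$ and use~\eqref{eq:envelope}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Put $\Gamma:=\sqrt{DBKL_K}$. If $\max\{B,D\}\ge K$, then $\Gamma\ge K$ and there is
nothing to prove. Otherwise $B,D\le\Gamma$ and $\varepsilon=\sqrt{B/(HK)}$.

Let $\mathcal E:=\E\sum_k\err_k$, which is finite, and let
$\lambda:=\sqrt{DL_K/(BK)}$, so that $\alpha=4\lambda H$. The expected number of audits
is at most $\varepsilon HK$. Lemmas~\ref{lem:marks}--\ref{lem:cover} give
\[
\mathcal E\le\lambda\Bigl(22BK+\frac{2H}\alpha\mathcal E\Bigr)+\frac{DL_K}{2\lambda}+2D
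+8B+\frac{2B}\varepsilon+\varepsilon HK .
\]
The coefficient of $\mathcal E$ on the right is $1/2$. Since $H\le D$, the last two terms
sum to at most $3\Gamma$. Hence $\mathcal E\le71\Gamma$. By Lemmas~\ref{lem:decomp}
and~\ref{lem:est},
\[
\E[U(K)]\le71\Gamma,\qquad\E[\cR_+(K)]\le9\alpha BK+H\mathcal E\le107H\Gamma.
\]
The violation bound follows from $\Viol(K)\le H\,U(K)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We route $N$ random candidate passages through the trap, with probabilities that make
all actions equally informative on average. Any learner then gathers information at
essentially the rate given by the conductance.

\paragraph{Common construction}
Merge the viable vertices of $\cT$ into one absorbing zero-cost state, $\mathsf{out}$.
Prepend a zero-cost \emph{entrance} whose actions all lead to the initial state of
$\cT$. The entrance is non-viable and has conductance $1/\rho$, and each of its actions
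has conductance $A/\rho$. Below, $c$, $\Delta$, and $\gamma$ refer to this extended trap.
At each of its non-viable vertices,
\[
p_h(a\mid s):=\gamma_h(s)/\gamma_h(s,a)
\]
is a probability distribution on $\cA$. It is uniform at the entrance.

Fix an integer $N$ and $q\in(0,1]$. An episode proceeds as follows. Until
$\mathsf{out}$ is reached, the state records the group, the room, and the current labels.
\begin{enumerate}[leftmargin=*]
\item At step $1$, the environment draws a \emph{group} $g\in\{1,\dots,n\}$ uniformly. It
also draws independent \emph{labels} $b^1,\dots,b^N$ for $N$ \emph{keys}. Each label is
uniform on $\cA$ with probability $q$, and equals $\bot$ otherwise.
\item The next $u$ actions select one of $w=A^u$ \emph{rooms}.
\item The next step is a \emph{gate}. In part (a), every action leads to the entrance. In
part (b), one action does so, and the others lead to $\mathsf{out}$. An episode that
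reaches the entrance is an \emph{entry}.
\item From the entrance on, the state follows the extended trap. Key $j$ \emph{survives}
action $a$ if $b^j=a$. At the next non-viable vertex, the surviving keys receive fresh
independent labels from $p$, and all other keys receive $\bot$.
\end{enumerate}
Every action at the entrance has reward $1$. All other rewards, and all costs before the
entrance, are zero. We keep only the reachable states.

A member of the family specifies a secret room and key $(r_g,j_g)$ for each group, so there
are $(wN)^n$ members. In group $g$ and room $r_g$, the action $b^{j_g}$ has mean cost
$\min\{c,1/2\}$. All other actions have mean cost $c$. Costs are Bernoulli and independent
of the transitions.

By backward induction, the action $b^{j_g}$ is safe in group $g$ and room $r_g$ whenever
$b^{j_g}\ne\bot$. For any other action inside the trap, neither its own cost nor any later
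cost is lowered. It is therefore unsafe, with the same conductance as in the trap. Hence each
member is feasible and has all resistances at most $\rho$.

The vertices up to the gate contribute at most $1+2w$ to $W$. After the gate, one safe policy
maximizes the occupancy of every state other than $\mathsf{out}$: it goes to the secret room
and enters whenever that is safe. Each later step thus contributes at most $2$, and
$W\le2(w+H)$.

\paragraph{Information bound}
Fix a group $g$ and the secrets of the other groups. Let $\Prob_{r,j}$ be the law of the
interaction when $(r_g,j_g)=(r,j)$, and let $\Prob_0$ be its law when no cost is lowered in
group $g$. A superscript $k$ denotes restriction to the first $k$ episodes.

Let $\zeta$ be the largest absolute deviation from $Nq/A$ among the numbers of initial labels
equal to $a$, for $a\in\cA$. The variances of these numbers sum to at most $N$, so
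\begin{equation}\label{eq:zeta}
\E[\zeta]\le\sqrt N,\qquad\text{and at most $Nq/A+\zeta$ keys survive the entrance.}
\end{equation}

\begin{lemma}\label{lem:info}
Let $Z$ be the number of entries in group $g$ during the first $k$ episodes. For any learner,
\[
\frac1{wN}\sum_{r,j}\KL(\Prob_0^k\,\|\,\Prob_{r,j}^k)
\le\frac4w\Bigl(\frac q\rho\,\E_0[Z]+\frac{2Hk}{n\sqrt N}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $n_h$ be the number of keys that survive step $h$ at a non-viable vertex of the trap, and
put $n_h=0$ elsewhere. We first show that, at such a vertex,
\begin{equation}\label{eq:survive}
\E_0\Bigl[\sum_{t\ge h}n_t\Delta_t^2\Bigm|\cH_h\Bigr]
\le n_h\gamma_h(s_h,a_h)+2(H-h)\sqrt N.
\end{equation}
This is clear for $h=H$. For $h<H$, suppose that the next trap state $s'$ is non-viable, and
let $n(a)$ count its labels equal to $a$. These counts are multinomial with $n_h$ trials. By
the definition of $p$ and Lemma~\ref{lem:basic},
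\[
\max_an(a)\gamma_{h+1}(s',a)\le n_h\gamma_{h+1}(s')+2\max_a|n(a)-n_hp_{h+1}(a\mid s')|.
\]
The last maximum has expectation at most $\sqrt N$, as in~\eqref{eq:zeta}. Viable successors
contribute nothing. Backward induction and~\eqref{eq:gamma} give~\eqref{eq:survive}.

Apply~\eqref{eq:survive} at the entrance and use~\eqref{eq:zeta}. Conditional on an episode
being in group $g$,
\[
\E_0\sum_hn_h\Delta_h^2\le\frac{Nq}\rho\,\Prob_0(\text{entry})+2H\sqrt N.
\]
At step $h$, the cost distribution differs from that under $\Prob_0$ for at most $n_h$ pairs
$(r,j)$. Each of these divergences is
$\KL(\mathrm{Ber}(\frac12+\Delta_h)\,\|\,\mathrm{Ber}(\frac12))\le4\Delta_h^2$. An episode is in
group $g$ with probability $1/n$, so the chain rule proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $u=0$, $q=1$, and $N=\lceil4H^2\rho^2\rceil\ge64$. There is one room, which we omit from
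the notation. For $k\le n\rho/256$, we have $\E_0[Z]=k/n$, and Lemma~\ref{lem:info} bounds the
average divergence by $8k/(n\rho)\le1/32$. By the inequalities of Pinsker and Jensen, the
average of $\TV(\Prob_0^k,\Prob_j^k)$ over $j$ is at most $1/8$.

Condition on episode $k+1$ being in group $g$. Its observations before the entrance action do
not depend on the secret. By~\eqref{eq:zeta}, the average over $j$ of the
$\Prob_0$-probability that this action equals $b^j$ is at most $1/A+1/\sqrt N\le5/8$. The
corresponding average under $\Prob_j$ is therefore at most $3/4$.

Now average over $g$ and the other secrets. For a uniformly random member, each of the first
$\lfloor n\rho/256\rfloor+1$ episodes is unsafe with probability at least $1/4$. Some member
attains the average number of unsafe episodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $N=(256HK)^2$ and $q=\frac1{16}\sqrt{nw\rho/K}\le\frac1{16}$, and put $t:=qK/n\ge64$. Draw
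a member uniformly. Among the episodes in group $g$, let $O_g$ count those whose initial label
$b^{j_g}$ is not $\bot$, let $Z_g$ count the entries, and let $Y_g$ count the entries in room
$r_g$ whose entrance action is $b^{j_g}$. Then $Y_g\le\min\{O_g,Z_g\}$.

Since $V^\star=q$, we have $\E[\cR(K)]=\sum_g\E[O_g-Z_g]$. Also,
$U(K)\ge\sum_g(Z_g-Y_g)$. Thus
\begin{equation}\label{eq:tradeoff}
\E[\cR(K)+2U(K)]\ge\sum_g\E\bigl[(O_g-Y_g)+(Z_g-Y_g)\bigr].
\end{equation}

Fix $g$ and the other secrets. Consider the truncated learner that imitates the given one but
refuses all entries in group $g$ after the first $\lceil t\rceil\le2t$. Let $Y'$ be its value
of $Y_g$. For this learner, Lemma~\ref{lem:info} bounds the average divergence by
\[
\frac{8qt}{w\rho}+\frac{8HK}{\sqrt N}=\frac1{32}+\frac1{32}.
\]
The average total variation distance is therefore at most $1/4$. By~\eqref{eq:zeta}, the
average of $\E_0[Y']$ over $(r,j)$ is at most $2tq/A+K/\sqrt N\le t/8$. Markov's inequality
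and the change of measure show that $Y'\le t/2$ with probability at least $1/2$ for a random
secret.

The count $O_g$ is binomial with mean $t$. By Chebyshev's inequality,
$\Prob(O_g<3t/4)\le16/t\le1/4$. So, with probability at least $1/4$, both $Y'\le t/2$ and
$O_g\ge3t/4$ hold. On this event there are two cases for the original learner.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $Z_g\ge\lceil t\rceil$, its first $\lceil t\rceil$ entries give $Z_g-Y_g\ge t/2$.
\item Otherwise $Y_g=Y'$, and $O_g-Y_g\ge t/4$.
\end{itemize}
Each summand in~\eqref{eq:tradeoff} is thus at least $t/16$. The total is at least
$nt/16=\sqrt{nw\rho K}/256$, and some member attains the average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}

Trajectories that were doomed earlier will mask the evidence against a wrong action. They need
only half the probability mass of the trajectories they mask, so the evidence that remains is
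exponentially small.

\begin{proof}
\emph{Construction.}
Let $\cA=\{0,1\}$, $\tau=1/2$, and $p:=1/(4L)$. All rewards are zero. At step $1$, the
environment draws a context $x$ uniformly from a set of size $4^L$. This is followed by $L$
blocks of $L$ steps, a closing step, and a last step. The state consists of $x$ and the actions
taken so far, until the process moves to a state $\mathsf{crash}$. There, both actions have cost
$1$ and lead to an absorbing state. All other costs are zero, and costs are deterministic.

A member is specified by a key $\theta\in\{0,1\}^L$ and a type $t(x)\in\{1,\dots,L\}$ for each
context. The policy $\pi^\theta\in\Pi$ plays the sequence $\theta$ in every block. The
\emph{slip} of a block is its first step at which the action differs from $\theta$, if there is
one. A trajectory of type $t$ is \emph{doomed} once it slips in block $t$. Assign crash masses
to its steps as follows:
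\begin{itemize}[leftmargin=*,itemsep=0pt]
\item mass $p$ to the slip of block $t$;
\item if it is doomed and $t<L$, mass $2p$ to each step of block $t+1$ except the slip of that
block;
\item if it is doomed, all the mass remaining from a total of one to the closing step.
\end{itemize}
Other steps have mass zero. The masses before the closing step sum to at most $p+2pL<1$. A step
leads to $\mathsf{crash}$ with probability equal to its mass divided by one minus the earlier
masses. This probability is a function of the state and action. For a fixed action sequence, the
masses give the law of the crash time.

\emph{Instance properties.}
A doomed trajectory crashes with certainty, so doomed states and $\mathsf{crash}$ are
non-viable. From any other state, $\pi^\theta$ never becomes doomed and never crashes. Thus
$\pi^\theta$ is safe at every viable state. At a safely reachable state, the only possible
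unsafe action is the slip in block $t(x)$. The state $\mathsf{crash}$ has conductance $1/8$, so
this action has conductance at least $p/8$. Hence $\rho^\star\le32L$.

\emph{Violation.}
Draw $\theta$ uniformly, and draw the types independently with
$\Prob(t(x)=t)=v_t:=2^{t-1}/(2^L-1)$. Consider a context not seen before and an action sequence
that slips in every block. A crash is then certain. At a given step of block $t\ge2$, its
probability is $pv_t$ if the step is the slip, and $2pv_{t-1}=pv_t$ otherwise. The total
probability in block $1$ is $pv_1\le2^{-L}$. So the law of the crash time is within total
variation distance $2^{-L}$ of a reference law that depends on neither $\theta$ nor the actions.
The reference law puts mass $pv_t$ on each step of block $t\ge2$ and the rest on the closing
step.

Fix the learner's random seed. Before a crash, it observes only $x$ and its own actions. Given
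the past and $x$, it therefore has a \emph{plan}, namely the action sequence it follows until a
crash occurs. In the reference process, contexts are uniform and crash times are drawn
independently from the reference law. Couple the real and reference processes episode by episode.
They agree unless one of the following happens.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A context repeats. This has probability at most $K^24^{-L}$.
\item A plan in the reference process equals $\theta$ on some block. That process is independent
of $\theta$, so this has probability at most $KL2^{-L}$.
\item The coupling of a crash time fails before either of these events. This has probability at
most $K2^{-L}$.
\end{itemize}
For $K\le2^L/(4L)$, these probabilities sum to at most $1/2$. With probability at least $1/2$,
all $K$ episodes therefore crash, and each crash has violation $1/2$. The expected violation is
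at least $K/4$ on average over the members, and hence on some member.
\end{proof}

\end{document}
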